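# Scaling Laws for Optimal Beliefs in Decision-Making Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selfish agents who test a binary hypothesis in sequence can serve the last agent better by holding incorrect priors. We determine the size of this benefit in a cascade of $N$ advisors. It depends on what the agents know about one another's beliefs.

If each agent assumes that the others share her belief, then for Gaussian signals no choice of beliefs beats the true prior by more than a constant factor. If only the distribution of beliefs is known, the minimum Bayes risk is
$$\exp\Big\{-(1+o(1))\big(9\pi^4J^2N/2048\big)^{1/3}\Big\},$$
where $J$ is the Jeffreys divergence of one signal. This holds for every signal law satisfying a moment condition. The optimal distribution of beliefs is explicit, asymptotically unique, and independent of the signal law up to scale. If individual beliefs are known, the minimum risk is $\exp\{-\Theta(\sqrt N)\}$. If each belief is disclosed through one of $m$ labels, the exponent has order $\min\{(mN)^{1/3},N^{1/2}\}$.

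## I. Introduction

When a team decides in sequence, each decision is both a guess and a message to later members. A selfish agent attends only to the guess. Rhim and Goyal [1] and Seo, Raman, Rhim, Goyal, and Varshney [2] discovered that incorrect priors, which they call *beliefs*, can improve the messages and so lower the last agent's Bayes risk. Their analysis of optimal beliefs treats two agents, with computations for three. In the main example of [2] the risk falls from $0.2214$ to $0.2186$. Asymptotic results were later obtained for star networks [3]. We ask how much beliefs can achieve in a long cascade, and which beliefs achieve it.

With correct priors, long cascades aggregate information poorly. Bounded signals can produce permanent wrong herds [4], [5]. Unbounded signals prevent this [6], but for Gaussian signals the public log-likelihood ratio grows only like $\sqrt{\log N}$ [7]; see also [8]. Known remedies include agents who ignore the history [9], agents who underrate their predecessors [10], and history-dependent transfers [11]. These works seek to make nearly all agents correct, whereas our objective is the final decision.

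The closest results concern diverse populations. Goeree, Palfrey, and Rogers [12] showed that sufficiently dispersed private values restore learning. Rosas, Chen, and Gündüz [13] studied the private-belief model used below and showed that unbounded diversity prevents herding. They gave no rate, and their simulations suggested that diversity only hurts when signals are Gaussian. Our results show that it helps enormously in long Gaussian cascades. Liu and Rahimian [14] obtained log-likelihood growth of order $N^{1/4}$ from a particular heterogeneous privacy mechanism. A cube root also appears in Vives's model with continuous actions [15], for a related reason: responsiveness to private signals is inversely proportional to the accumulated information.

We optimize over all beliefs and prove converses that match in order or, for private beliefs, exactly.

| What agents know about predecessors' beliefs | Optimal $\log(1/\text{risk})$ |
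|---|---|
| Each projects her own, as in [2] (Gaussian signals) | $\sqrt{2J\log N}+O(1)$ |
| The distribution | $(1+o(1))(9\pi^4J^2N/2048)^{1/3}$ |
| One of $m$ labels per agent | $\Theta(\min\{(mN)^{1/3},N^{1/2}\})$ |
| Every belief | $\Theta(N^{1/2})$ |

The second row is the main result. Its proof uses three classical devices: the arcsine transform of a Bernoulli parameter, Skorokhod embedding, and Abel's integral from the tautochrone problem.

Sec. II gives the model. Secs. III–VI treat projected, known, private, and labeled beliefs, and Sec. VII concludes. The longer proofs are in the appendices.

## II. Problem Description

The hypothesis $H\in\{0,1\}$ has prior $\mathbb P[H=0]=p_0\in(0,1)$. A false alarm costs $c_{10}>0$ and a miss costs $c_{01}>0$. Put $w_0=c_{10}p_0$ and $w_1=c_{01}(1-p_0)$. There are $N$ advisors followed by a last agent. Each sees all earlier decisions and one private signal.

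Given $H$, the signals are i.i.d., and their two laws are distinct and mutually absolutely continuous. Let $L_n$ be the log-likelihood ratio of signal $n$, and let $\mathbb P_h,\mathbb E_h$ refer to $H=h$. We assume that for some $\beta>1$,
$$\mathbb E_h|L|^{2\beta}<\infty,\qquad h=0,1. \tag{1}$$
This includes Gaussian signals and all bounded signals. The Jeffreys divergence is $J=\mathbb E_1L-\mathbb E_0L$.

Agent $n$ has belief $q_n\in(0,1)$ and minimizes her perceived Bayes risk. If she assigns log-likelihood ratio $\ell_{n-1}$ to the public record, then
$$\widehat H_n=1\iff \ell_{n-1}+L_n>b_n,\qquad b_n:=\log\frac{c_{10}q_n}{c_{01}(1-q_n)}. \tag{2}$$
Choosing the belief is equivalent to choosing the *threshold* $b_n$.

### A. Knowledge of Beliefs

A planner who knows $N$ selects beliefs before any signal is drawn. We consider four settings.

1. *Projected.* The planner picks every $q_n$. Each agent reads the record as if all predecessors held her belief. This is the model of [2] with equal noise levels.
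2. *Known.* The planner picks every $q_n$, and these are common knowledge.
3. *Private.* The planner picks a commonly known law $\mu$. The advisors' thresholds are i.i.d. from $\mu$, independent of $H$ and the signals, and are not disclosed.
4. *Labeled.* As in 3, but the planner picks a joint law of a threshold and a label in $\{1,\dots,m\}$. Labels enter the public record.

The planner also picks the last agent's belief. Let $E_N^{\rm proj}$, $E_N^{\rm known}$, $E_N^{\rm priv}$, and $E_{N,m}$ denote minus the logarithm of the infimum of her true Bayes risk in the four settings.

### B. Notations

Logarithms are natural, and $C$ denotes constants independent of $N$, $m$, and the beliefs. The function
$$\gamma(z)=\mathbb P_1[L>z]-\mathbb P_0[L>z]=\mathbb E_0[e^L-1;\,L>z]$$
is nonnegative and unimodal. Its maximum is $\gamma(0)<1$ and its integral is $J$.

In settings 2–4, $\ell_n$ is the true log-likelihood ratio of the record, with $\ell_0=0$. Given $\ell_{n-1}=x$ and the label, if any, let $r_h(a|x)$ be the probability of decision $a$ under $H=h$. This decision moves $\ell$ by $D_a(x)=\log[r_1(a|x)/r_0(a|x)]$. The operator $\mathsf Tf(x)=\mathbb E_0[f(\ell_n)\mid\ell_{n-1}=x]$ fixes the functions $1$ and $e^x$.

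Let $P_h$ be the law of the advisors' record under $H=h$. Define the *overlap*
$$\Omega_N=\sum\min(P_0,P_1)=\mathbb E_0\min(1,e^{\ell_N})=\sum\sqrt{P_0P_1}\,e^{-|\ell_N|/2}. \tag{3}$$
Adding advisors cannot increase it. The last agent's best belief is $p_0$, which gives risk $\mathbb E_0\min(w_0,w_1e^{\ell_N+L})$. This lies between $\min(w_0,w_1)(1-\gamma(0))\Omega_N$ and $\max(w_0,w_1)\Omega_N$, so it suffices to study $\Omega_N$.

We will use two elementary facts. First, for every $y$,
$$\Omega_N\ge\min(1,e^y)\,\mathbb E_0\min(1,e^{\ell_N-y}). \tag{4}$$
Second, the maximal inequality for $e^{\ell_n}$ under $\mathbb P_0$ and $e^{-\ell_n}$ under $\mathbb P_1$ gives
$$\sum_{\max_n|\ell_n|\ge y}\min(P_0,P_1)\le2e^{-y}. \tag{5}$$

## III. Projected Beliefs

We begin with the model of [2]. The gain found there stays bounded as the cascade grows.

**Theorem 1.** *Let the signals be $H+Z_n$ with $Z_n\sim\mathcal N(0,\sigma^2)$, so that $J=1/\sigma^2$. Then $E_N^{\rm proj}=\sqrt{2J\log N}+O(1)$. Giving every agent the true prior is optimal up to a constant factor in risk.*

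*Proof.* An agent's state, her value of $\ell-b$, is updated after a decision 1 by
$$U(x)=x+\log\frac{\mathbb P_1[L>-x]}{\mathbb P_0[L>-x]},$$
and after a decision 0 by $-U(-x)$. We have $U(x)>\max(x,0)$, and $U$ is increasing [2, Cor. 1]. Let $x_0=0$ and $x_{i+1}=U(x_i)$.

As in [7], $x_i\to\infty$, and the bound $\mathbb P_1[L\le-x]\le e^{-x}\mathbb P_0[L\le-x]$ gives $x_{i+1}-x_i\sim\mathbb P_0[L\le-x_i]$. With $z_i=(x_i-J/2)/\sqrt J$, the Gaussian tail estimate yields $e^{z_{i+1}^2/2}-e^{z_i^2/2}\to(2\pi J)^{-1/2}$. Hence $x_i=\sqrt{2J\log i}+O(1)$. Since $\sum_ie^{-x_i}(x_{i+1}-x_i)<\infty$, we also have $\varrho:=\prod_i\mathbb P_1[L>-x_i]>0$.

After $n-1\ge1$ decisions equal to 1, agent $n$ has state at least $x_{n-2}$, whatever her belief. Given $H=0$ and $\widehat H_1=1$, all later agents therefore decide 1 with probability at least
$$\prod_{i<N}\mathbb P_0[L>-x_i]=e^{-x_N}\prod_{i<N}\mathbb P_1[L>-x_i]\ge\varrho e^{-x_N}.$$
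The case $H=1$ is symmetric, and the first agent's risk is bounded below. Thus every choice of beliefs has risk at least $e^{-x_N}/C$.

Now give every agent the true prior, and let $H$ have law proportional to $(w_0,w_1)$. The common state $X_n$ is the posterior log-odds, so $1/(1+e^{|X_n|})$ is a supermartingale. The risk is at most $(w_0+w_1)\mathbb E[1/(1+e^{|X_N|})]$.

A run of $M+1$ equal decisions makes $|X_n|\ge x_M$. Each block of $2M+1$ decisions contains such a run with conditional probability at least $\varrho$. Indeed, either its first $M+1$ decisions are wrong, or its first correct decision is followed by $M$ more with probability at least $\varrho$. Optional stopping bounds the risk by
$$C\big[e^{-x_M}+(1-\varrho)^{\lfloor N/(2M+1)\rfloor}\big].$$
Take $M=\lfloor N/\log N\rfloor$. ∎

An agent who projects her belief explains her predecessors' decisions by that same belief, which cancels most of its effect. The remaining sections remove this cancellation and allow any signal law satisfying (1).

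## IV. Known Beliefs

For $0<s<1$ define
$$\kappa_s(z)=1-\mathbb P_1[L>z]^s\mathbb P_0[L>z]^{1-s}-\mathbb P_1[L\le z]^s\mathbb P_0[L\le z]^{1-s}.$$
Let $\Gamma(z)$ be the supremum over $t\ge0$ of the two quantities
$$\mathbb P_0[L\le z-t]-e^t\mathbb P_1[L\le z-t],\qquad \mathbb P_1[L>z+t]-e^t\mathbb P_0[L>z+t]. \tag{6}$$
Put $\kappa=\sup_s\int\kappa_s(z)\,dz$ and $K=-\int\log(1-\Gamma(z))\,dz$.

**Theorem 2.** *We have $\kappa>0$, $K<\infty$, and*
$$(1-o(1))\sqrt{\kappa N}\le E_N^{\rm known}\le\sqrt{KN}+O(1).$$

*Proof.* Since $\kappa_s>0$ wherever $\gamma>0$, we have $\kappa>0$. The quantities in (6) are at most $\gamma(z\mp t)$, and also at most $\mathbb P_0[L<-t]$ and $\mathbb P_1[L>t]$, respectively. Either $t\ge|z|/2$ or $|z\mp t|\ge|z|/2$. Hence
$$0\le\Gamma(z)\le\min\big\{\gamma(0),\ \max_h\mathbb P_h[|L|\ge|z|/2]\big\},$$
and $K<\infty$.

*Converse.* Fix $y$ and let $\psi(x)=\min(1,e^{x-y})$. For an advisor with threshold $b$,
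$$\mathsf T\psi(x)=\sum_a\min\{r_0(a|x),\,e^{x-y}r_1(a|x)\}. \tag{7}$$
Put $z=b-y$ and $t=|x-y|$. The relative loss $1-\mathsf T\psi(x)/\psi(x)$ is the positive part of the first quantity in (6) if $x\ge y$, and of the second if $x\le y$. So $\mathsf T\psi\ge(1-\Gamma(b-y))\psi$. With $A=\log(1/\Omega_N)$, (4) gives
$$(A-|y|)_+\le-\sum_{n=1}^N\log(1-\Gamma(b_n-y)).$$
Integrating over $y$ yields $A^2\le KN$.

*Achievability.* Fix $s$, a large $\rho>0$, and a positive integer $A$. Put $\kappa'=\int_{-\rho}^\rho\kappa_s$ and $\chi_u(x)=\min(1,e^x,e^{sx-u})$. For $j=0,\dots,A-1$ define the interval
$$S_j=\{x:\ e^{-A}\max(1,e^x)<e^{sx-j}<e\min(1,e^x)\}.$$
Stage $j$ has $n_j=\lceil(|S_j|+2\rho)/\kappa'\rceil$ advisors. Their thresholds are public, independent, and uniform on the $\rho$-neighborhood of $S_j$. Averaged over the threshold, $\mathsf Te^{sx}\le(1-1/n_j)e^{sx}$ on $S_j$.

For $j\le u<u'=u+1/n_j\le j+1$ we claim
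$$\mathsf T\chi_u(x)\le\chi_{u'}(x)+e^{-A}(1+e^x)/n_j. \tag{8}$$
On $S_j$ this follows from the preceding bound. Elsewhere use $\mathsf T\chi_u\le\chi_u$. If the right inequality defining $S_j$ fails, then $\chi_u=\chi_{u'}$. If the left one fails, then $\chi_u-\chi_{u'}\le e^{sx-j}/n_j\le e^{-A}(1+e^x)/n_j$.

Run the stages in the order $A-1,\dots,0$. Since $\chi_0=\min(1,e^x)$ and $\mathsf T$ fixes $1+e^x$, iterating (8) bounds the mean overlap by $(1+2A)e^{-A}$. Some deterministic sequence of thresholds does at least as well.

Each $x$ belongs to at most $(A+2-|x|)_+$ of the intervals, so $\sum_j|S_j|\le(A+2)^2$. The construction therefore uses at most $A^2/\kappa'+O(A)$ advisors. Let $A\to\infty$, then $\rho\to\infty$, and optimize over $s$. ∎

## V. Private Beliefs

Define a distribution function $G_*$ on $[-1,1]$ parametrically, for $|\theta|\le\pi/2$, by
$$u=\frac{2\theta+\sin2\theta}{\pi},\qquad G_*(u)=\sin^2\Big(\frac\pi4+\frac\pi8\,(3\sin\theta-\sin^3\theta)\Big). \tag{9}$$

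**Theorem 3.** *For every signal law satisfying (1), every prior, and all costs,*
$$\lim_{N\to\infty}\frac{E_N^{\rm priv}}{N^{1/3}}=\alpha_*:=\Big(\frac{9\pi^4J^2}{2048}\Big)^{1/3}\approx0.754\,J^{2/3}.$$
*The limit is attained when $b_n/(\alpha_*N^{1/3})$ has distribution function $G_*$. For any sequence of laws attaining it, the law of $b_n/(\alpha_*N^{1/3})$ converges weakly to $G_*$.*

To explain (9), put $g(u)=\cos^2\theta$. Up to scaling of the axes, the graph of $g$ is an arch of a cycloid. Since $du=(4/\pi)\cos^2\theta\,d\theta$, differentiation gives
$$\frac{J^2}{8}\,\frac{G_*'(u)^2}{G_*(u)(1-G_*(u))}=\alpha_*^3\,g(u). \tag{10}$$
Thus $g$ measures the information in one decision at rescaled position $u$. For $0\le u<1$,
$$g(u)+\int_0^u\sqrt{1-\frac{g(u)}{g(t)}}\,dt=\cos^2\theta+\frac4\pi\int_0^{\sin\theta}\sqrt{\sin^2\theta-z^2}\,dz=1. \tag{11}$$
The left side of (11) will be the exponential cost of a record on which $\ell_n$ travels to position $u$ and returns to zero. The cycloid makes all these ways of failing equally unlikely.

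**Lemma 1.** *If $b_n/(\alpha_*N^{1/3})$ has distribution function $G_*$, then $\log(1/\Omega_N)\ge(\alpha_*-o(1))N^{1/3}$.*

*Proof.* See App. A. ∎

The converse must cover arbitrary laws, including those with atoms, fine oscillations, or heavy tails. For a law $\mu$, put $F(z)=\mu((-\infty,z))$ and
$$\zeta(y)=\int(1+|z-y|)^{-\beta}\,d\arcsin\sqrt{F(z)},\qquad\text{so that}\qquad\int\zeta(y)\,dy=\frac{\pi}{\beta-1}. \tag{12}$$

**Lemma 2.** *For all $\mu$, $y$, and $N$,*
$$\Omega_N\ge\tfrac12e^{-|y|}\big(1-C\zeta(y)^2\big)_+^N.$$
*In the labeled setting the same holds with $\zeta^2$ replaced by $\sum_l\omega_l\zeta_l^2$. Here $\omega_l$ is the probability of label $l$, and $\zeta_l$ is computed from the threshold law given that label.*

*Proof.* See App. B. ∎

**Lemma 3.** *Suppose that, along a sequence of values of $N$ and laws $\mu_N$,*
$$N^{-1/3}\log(1/\Omega_N)\to\alpha\in(0,\infty),\qquad F_N(N^{1/3}u)\to G(u)\ \text{ for all }u.$$
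*Put $\varphi=\arcsin\sqrt G$, and put $k=J^2(\varphi')^2/2$ wherever the derivative exists. For every $c>0$,*
$$c+\int_0^y\sqrt{(1-c/k(u))_+}\,du\ge\alpha \tag{13}$$
*holds for $y=\alpha$ and for every $y\in(0,\alpha)$ with $k(y)<c$. The same is true of the reflected function $k(-u)$.*

*Proof.* See App. C. ∎

*Proof of Thm. 3.* Take any laws $\mu_N$. By (12), some $y\in[0,N^{1/3}]$ has $\zeta(y)\le CN^{-1/3}$, so Lemma 2 shows that $N^{-1/3}\log(1/\Omega_N)$ is bounded. By Helly's theorem, every subsequence has a further subsequence along which both limits in Lemma 3 exist. We may assume $\alpha>0$.

Taking $y=\alpha$ in (13) gives, for all $c>0$,
$$\int_0^\alpha\sqrt{(1-c/k)_+}\,du\ge(\alpha-c)_+. \tag{14}$$
Multiply by $c^{-1/2}$ and integrate over $c$. Since $\int_0^kc^{-1/2}\sqrt{1-c/k}\,dc=\frac\pi2\sqrt k$, we obtain $\frac\pi2\int_0^\alpha\sqrt k\,du\ge\frac43\alpha^{3/2}$. Add the reflected inequality. As $\varphi$ is nondecreasing with values in $[0,\pi/2]$,
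$$\frac83\,\alpha^{3/2}\le\frac{\pi J}{2\sqrt2}\int_{-\alpha}^\alpha\varphi'\,du\le\frac{\pi^2J}{4\sqrt2}. \tag{15}$$
This says $\alpha\le\alpha_*$. Together with Lemma 1, it proves the first two assertions.

Suppose $\alpha=\alpha_*$. Equality in (15) forces $\varphi$ to be absolutely continuous and to rise from $0$ to $\pi/2$ on $[-\alpha,\alpha]$. It also forces equality in (14) for all $c>0$, both sides being continuous. In particular $k\le\alpha$ almost everywhere. Integrating this equality against $c^{n-1}$ determines $\int_0^\alpha k^n\,du$ for every $n\ge1$, and hence the distribution of the values of $k$ on $(0,\alpha)$.

If $k(y)<c$, then (13) and equality in (14) imply $k\le c$ almost everywhere on $(y,\alpha)$. So $k$ agrees almost everywhere with a nonincreasing function, and is determined by its distribution. By (11), that function is $\alpha g(u/\alpha)$. The negative half is identical, and (10) gives $G(u)=G_*(u/\alpha)$. Every subsequential limit is the same, which proves weak convergence. ∎

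## VI. Labeled Beliefs

The last two regimes are joined by a single law.

**Theorem 4.** *Uniformly over $m\ge1$, as $N\to\infty$,*
$$E_{N,m}=\Theta\big(\min\{(mN)^{1/3},N^{1/2}\}\big).$$

*Proof.* Put $B=(mN)^{1/3}$.

*Converse.* The minimum in (7) is concave, so hiding part of $b$ cannot decrease $\mathsf T\psi$. Thus $\mathsf T\psi\ge(1-\mathbb E\,\Gamma(b-y))\psi$. Jensen's inequality and the proof of Thm. 2 give $E_{N,m}\le\sqrt{KN}+O(1)$ for every $m$.

Now let $m\le\sqrt N$. By (12), $\int\sum_l\sqrt{\omega_l}\,\zeta_l\,dy\le C\sqrt m$. Some $y\in[0,B]$ therefore satisfies
$$\sum_l\omega_l\zeta_l(y)^2\le Cm/B^2=CB/N=o(1).$$
Lemma 2 gives $E_{N,m}\le CB$.

*Achievability.* Choose $\rho_0$ with $\int_{-\rho_0}^{\rho_0}\gamma\ge J/2$. By leaving labels unused, we may assume $m\le(2/\rho_0)^{3/2}\sqrt N$, so that $\rho:=2B/m\ge\rho_0$. Split $[-B,B]$ into $m$ intervals of length $\rho$. Let the label be uniform, and given label $l$ let the threshold be uniform on the $\rho$-neighborhood of interval $l$.

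If $x$ lies in interval $l$, an advisor with that label has $r_1(1|x)-r_0(1|x)\ge J/(6\rho)$. Hence $\sum_a\sqrt{r_0r_1}\le1-J^2/(72\rho^2)$ for her. Averaged over labels, this sum is at most $1-J^2B/(288N)$ throughout $[-B,B]$. By (3) and (5),
$$\Omega_N\le2e^{-B}+e^{-J^2B/288}.\qquad∎$$

Thus $\frac12\log_2N-O(1)$ label bits per advisor are necessary and sufficient to match the order of the exponent under full disclosure.

## VII. Conclusion

Under projection, optimizing beliefs in a Gaussian cascade gains only a constant factor. Once agents know the distribution of beliefs, the optimal risk is stretched-exponential, even for bounded signals, where agents with the true prior can herd incorrectly forever. We found the exact exponent and the optimal population in that setting, and the order of the exponent for every number of labels.

For known and labeled beliefs we have not identified the leading constant. Our designs also depend on $N$ and use extreme beliefs, so many advisors decide poorly for themselves. The tradeoff between their risk and that of the last agent remains open.

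## Appendix A: Proof of Lemma 1

Put $A=\alpha_*N^{1/3}$. By (10), $G_*'$ is continuous on $\mathbb R$ with compact support. Dominated convergence gives, uniformly in $x=Au$,
$$r_h(1|x)=\mathbb E_hG_*(u+L/A)=G_*(u)+G_*'(u)\,\mathbb E_hL/A+o(1/A).$$
For $u$ in a compact subset of $(-1,1)$, the steps $D_a$ are therefore $O(1/A)$. A second-order expansion and (10) give, uniformly for such $u$ and bounded $t$,
$$\sum_a\sqrt{r_0r_1}\,e^{tD_a}=\sum_ar_1^{\frac12+t}r_0^{\frac12-t}=1-(1-4t^2)\,g(u)\frac AN+o\Big(\frac AN\Big). \tag{16}$$
Here $A/N=\alpha_*^3/A^2$.

Fix $0\le u_0<u_1<u_2<1$, and put
$$c=g(u_2),\qquad W(x)=\frac12\int_0^x\sqrt{1-c/g(z/A)}\,dz.$$
On $|x|\le Au_1+1$, for large $N$, we have $|W(x)|\le|x|/2$ and $W''=O(1/A)$. Hence $W(x+D_a)-W(x)=W'(x)D_a+O(A^{-3})$ for $|x|\le Au_1$. Taking $t=\pm W'(x)$ in (16) gives, for such $x$,
$$\sum_a\sqrt{r_0r_1}\,e^{\pm W(x+D_a)}\le e^{-\epsilon_N}e^{\pm W(x)},\qquad\epsilon_N=(c-o(1))A/N. \tag{17}$$

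Consider the records with $Au_0\le\max_n|\ell_n|<Au_1$. Let $\tau$ be the first time that $|\ell_n|\ge Au_0$, and suppose $\ell_\tau\ge0$; the other case is symmetric. In the last sum of (3), bound $e^{-|\ell_N|/2}$ by $e^{-W(\ell_N)}$. By (17) with the minus sign, the sum over continuations after $\tau$ is at most
$$e^{-(N-\tau)\epsilon_N-W(\ell_\tau)}\le e^{-N\epsilon_N-2W(Au_0)}\;e^{\tau\epsilon_N+W(\ell_\tau)}.$$
By (17) with the plus sign and optional stopping, the last factor has $\sqrt{P_0P_1}$-weighted sum at most one over the initial segments. Using (11), these records contribute at most
$$2\exp\Big\{-A\Big[c+\int_0^{u_0}\sqrt{1-c/g}\,du-o(1)\Big]\Big\}\le2e^{-A[1-(u_2-u_0)-o(1)]}.$$

Apply this with $(u_0,u_1,u_2)=(j,j+1,j+2)/M$ for $j=0,\dots,M-3$, and bound the remaining records by (5). We get $\log(1/\Omega_N)\ge A(1-2/M-o(1))$. Let $M\to\infty$. ∎

## Appendix B: Proof of Lemma 2

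Let $\psi(x)=1/(1+e^{y-x})$ and write $\zeta=\zeta(y)$. Since $\psi$ lies between $\frac12\min(1,e^{x-y})$ and $\min(1,e^{x-y})$, by (4) it suffices to show $\mathsf T\psi\ge(1-C\zeta^2)\psi$. The labeled case follows by averaging this inequality over labels.

Direct calculation, omitting decisions of probability zero, gives
$$1-\frac{\mathsf T\psi}{\psi}=\sum_a\frac{\psi(1-\psi)(r_0-r_1)^2}{(1-\psi)r_0+\psi r_1}.$$
By exchanging the hypotheses we may assume $t=x-y\ge0$. Each term is then at most
$$(r_0-r_1)^2/(r_0+e^tr_1). \tag{18}$$

Fix $a$. Let $\xi=\sqrt F$ if $a=1$ and $\xi=\sqrt{1-F}$ if $a=0$, so that $r_h=\mathbb E_h\,\xi(x+L)^2$. Sine and cosine are 1-Lipschitz, so (12) gives
$$|\xi(z)-\xi(y)|\le\zeta\,(1+|z-y|)^\beta. \tag{19}$$
By Minkowski's inequality and (1), $|\sqrt{r_h}-\xi(y)|\le B:=C\zeta(1+t)^\beta$.

If $r_0\le4e^{t/2}r_1$, then $(r_0-r_1)^2\le36B^2e^{t/2}r_1$. So (18) is at most $36B^2e^{-t/2}\le C\zeta^2$.

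Otherwise $\sqrt{r_0}>2\sqrt{r_1}$, which implies $\xi(y)\le3B$. A change of measure on $\{L\ge-t/2\}$ gives
$$r_0\le\mathbb E_0[\xi(x+L)^2;\,L<-t/2]+e^{t/2}r_1.$$
The last term is at most $r_0/4$. On $\{L<-t/2\}$ we have $t<2|L|$, so (19) gives $\xi(x+L)\le C\zeta(1+|L|)^\beta$. Hence $r_0\le C\zeta^2$, and (18) is at most $r_0$. ∎

## Appendix C: Proof of Lemma 3

Put $\Lambda=N^{1/3}$ and abbreviate $r_h(x)=r_h(1|x)=\mathbb E_hF_N(x+L)$. We embed the cascade in a Brownian motion and construct an excursion that uses up all $N$ advisors. Itô's formula and Girsanov's theorem are used in their standard forms [16].

*Step 1: $0<G<1$ on $(-\alpha,\alpha)$.* Suppose $G(u_1)=G(u_2)$ with $-\alpha<u_1<u_2<\alpha$. The measure $d\arcsin\sqrt{F_N}$ then has mass $o(1)$ on $[\Lambda u_1,\Lambda u_2)$. The average of $\zeta$ over the middle third of this interval is $o(1/\Lambda)+O(\Lambda^{-\beta})$, so some $y$ there has $N\zeta(y)^2=o(\Lambda)$. Lemma 2 gives $\alpha\le\max(|u_1|,|u_2|)$, a contradiction. So $G$ is strictly increasing on $(-\alpha,\alpha)$, which proves the claim.

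*Step 2: embedding.* Under a measure $\mathbf P$, let $X$ be a Brownian motion with drift $-1/2$ started at zero. Put $I(x)=[x+D_0(x),\,x+D_1(x)]$, with $I(x)=\{x\}$ if $r_0(x)=r_1(x)$. Let $\tau_0=0$, and let $\tau_{n+1}$ be the first time from $\tau_n$ on at which $X$ is at an endpoint of $I(X_{\tau_n})$.

Since $e^X$ is a martingale, and a law on two given points is determined by its mean, $(X_{\tau_n})$ has the law of $(\ell_n)$ under $H=0$. From $x$, the process $X$ visits $[0,\infty)$ with probability $\min(1,e^x)$. Therefore
$$\Omega_N=\mathbf P[X_t\ge0\text{ for some }t\ge\tau_N]. \tag{20}$$

*Step 3: counting advisors.* Fix $0<\alpha_1<\alpha_2<\alpha$. By Step 1 there is $\eta>0$ such that $\eta\le r_h(x)\le1-\eta$ for $|x|\le\alpha_2\Lambda$ and large $N$. For these $x$, with $\delta=r_1-r_0$,
$$D_1\le\frac{\delta}{r_0},\qquad|D_0|\le\frac{\delta}{1-r_1},\qquad|I(x)|\le\frac{2\delta(x)}{\eta}\le\frac2\eta. \tag{21}$$

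Fix $\epsilon\in(0,1)$ and split $[0,\alpha_1]$ into cells of equal length $\Delta<\alpha-\alpha_1$. Put $G_i=G(i\Delta)$ and $\nu_i=G_i-G_{i-1}$. Call cell $i$ *regular* if $\nu_i<\epsilon\eta/2$, and in that case set
$$k_i=\frac{\big((J+2\epsilon)\nu_i/\Delta+\epsilon\big)^2}{8(1-\epsilon)\,G_{i-1}(1-G_i)}>0. \tag{22}$$
For other cells set $k_i=\infty$. The *core* of cell $i$ is $C_i=[(i-1)\Delta\Lambda+\sqrt\Lambda,\ i\Delta\Lambda-\sqrt\Lambda]$.

Note that $\delta(x)=\int\gamma(b-x)\,\mu_N(db)$. Define $\bar\delta$ in the same way from $\bar\gamma(w)=\sup_{|w'-w|\le\epsilon}\gamma(w')$. Unimodality gives $\int\bar\gamma\le J+2\epsilon$. Separating thresholds inside and outside the scaled cell, we get
$$\int_{C_i}\bar\delta\le(J+2\epsilon)\nu_i+o(1).$$
On the core of each regular cell define
$$v(z)=\frac{(1-\epsilon)\,G_{i-1}(1-G_i)}{(\bar\delta(z)+\epsilon/\Lambda)^2},$$
and put $v=0$ elsewhere. Then $v\le\Lambda^2/\epsilon^2$, and Jensen's inequality gives
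$$\int_{C_i}v\ge(1-o(1))\frac{N\Delta}{8k_i}. \tag{23}$$

We claim that if $X$ has any adapted drift bounded by $1/2$ in absolute value, then for large $N$,
$$\mathbf E\Big[\int_{\tau_n}^{\tau_{n+1}}v(X_t)\,dt\ \Big|\ \mathcal F_{\tau_n}\Big]\le1\quad\text{whenever }|X_{\tau_n}|\le\alpha_2\Lambda. \tag{24}$$
Let $x=X_{\tau_n}$. We may assume that $I(x)$ meets a regular core $C_i$. By (21), $x$ is within $2/\eta$ of $C_i$, so
$$G_{i-1}-o(1)\le r_0(x)\le r_1(x)\le G_i+o(1).$$
Using (21) again, $|I(x)|\le\epsilon$. Hence $\bar\delta\ge\delta(x)$ on $I(x)$.

Write $I(x)=[z_0,z_1]$. Until exit, the process $(X_t-z_0)(z_1-X_t)$ has drift at most $-1+\epsilon/2$. The mean exit time is therefore at most
$$\frac{D_1|D_0|}{1-\epsilon/2}\le\frac{\delta(x)^2}{(1-\epsilon/2)\,r_0(1-r_1)}.$$
Multiplying by $\sup_{I(x)}v$ proves (24).

*Step 4: an excursion.* We show that for any cell $j$ and fixed $\lambda_1,\dots,\lambda_j\ge1$,
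$$\Xi:=\sum_{i\le j}\frac{\Delta\lambda_i}{2k_i}>1\quad\Longrightarrow\quad\alpha\le\sum_{i\le j}\frac\Delta2\Big(\lambda_i+\frac1{\lambda_i}\Big). \tag{25}$$

Define a measure $\mathbf Q$ under which $X$ makes $2j$ successive legs. For $i=1,\dots,j$, it has drift $1/(2\lambda_i)$ until it hits $i\Delta\Lambda$. Then, for $i=j,\dots,1$, it has drift $-1/(2\lambda_i)$ until it hits $(i-1)\Delta\Lambda$. Let $\tau_*$ be the end of the last leg, so $X_{\tau_*}=0$. Afterwards the drift is $-1/2$.

Under $\mathbf Q$, each leg with index $i$ lasts $(2\lambda_i+o_P(1))\Delta\Lambda$ and backtracks by $O_P(1)$. So, with probability tending to one, $|X_t|<\alpha_2\Lambda$ up to $\tau_*$. Writing $d_t$ for the drift, Girsanov's theorem gives on $\mathcal F_{\tau_*}$
$$\log\frac{d\mathbf Q}{d\mathbf P}=\int_0^{\tau_*}\!\Big(d_t+\frac12\Big)dX_t-\frac12\int_0^{\tau_*}\!\Big(d_t^2-\frac14\Big)dt=\Lambda\sum_{i\le j}\frac\Delta2\Big(\lambda_i+\frac1{\lambda_i}\Big)+o_P(\Lambda). \tag{26}$$

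For upward leg $i$, put $v_i=v\mathbf 1_{C_i}$ and choose $f$ with
$$f'(z)=2\int_{-\infty}^ze^{-(z-w)/\lambda_i}v_i(w)\,dw.$$
Then $f'$ is Lipschitz, $\sup f'=O(\Lambda^2)$, and $\frac12f''+\frac1{2\lambda_i}f'=v_i$ almost everywhere. The increment of $f$ over the leg is $2\lambda_i\int v_i-O(\Lambda^2)$. In Itô's formula the stochastic integral has variance $O(\Lambda^5)=o(N^2)$. So over this leg
$$\int v_i(X_t)\,dt=2\lambda_i\int v_i+o_P(N).$$
Downward legs are symmetric. By (23), $\int_0^{\tau_*}v(X_t)\,dt\ge(\Xi-o_P(1))N$.

On the other hand, by (24) the integral of $v(X_t)$ up to the earlier of $\tau_N$ and the exit from $[-\alpha_2\Lambda,\alpha_2\Lambda]$ has mean at most $N$. Markov's inequality gives
$$\mathbf Q[\tau_N\le\tau_*]\ge1-1/\Xi-o(1).$$
By (20), $\Omega_N\ge\mathbf P[\tau_N\le\tau_*<\infty]$. Changing measure by (26) proves (25).

*Step 5: choosing the excursion.* For $c\ge0$, let $j(c)$ be the first index with $k_j\le c$, or one more than the number of cells if there is none. Put
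$$\Psi(c)=c+\sum_{i<j(c)}\Delta\sqrt{1-c/k_i}.$$
We claim that $\Psi(c)\ge\Psi(0)=\alpha_1$ for all $c$.

The function $\Psi$ is right-continuous, jumps only downward, and tends to infinity, so it has a minimizer $c$. Suppose $\Psi(c)<\alpha_1$. Since $\Psi$ is concave on $[0,\min_ik_i)$, the minimizer is not in that interval. So $j=j(c)$ indexes a cell, and $k_j\le c$.

For $i<j$ put $\lambda_i=(1-c/k_i)^{-1/2}$, and let $S=\sum_{i<j}\Delta\lambda_i/(2k_i)$. The right derivative of $\Psi$ at $c$ is $1-S$, so $S\le1$. Put $\lambda_j=1+2k_j(1-S)/\Delta$. Then $\Xi=1+\Delta/(2k_j)>1$.

For $i<j$ we have $\frac12(\lambda_i+1/\lambda_i)=1/\lambda_i+c\lambda_i/(2k_i)$. Thus (25) gives
$$\alpha\le\sum_{i<j}\frac\Delta{\lambda_i}+cS+\Delta+k_j(1-S)\le\Psi(c)+\Delta<\alpha_1+\Delta<\alpha.$$
This contradiction proves the claim.

*Step 6: passing to the limit.* Fix $c>0$. Let $\Delta\to0$ and then $\epsilon\to0$. If $G$ is differentiable at $u\in(0,\alpha_1)$, the cell containing $u$ is eventually regular, and its value (22) tends to
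$$\frac{J^2G'(u)^2}{8G(u)(1-G(u))}=k(u).$$
Bounded convergence in $\Psi(c)\ge\alpha_1$ yields
$$c+\int_0^{\alpha_1}\sqrt{(1-c/k)_+}\,du\ge\alpha_1.$$
If $y\in(0,\alpha_1)$ and $k(y)<c$, the sum defining $\Psi(c)$ eventually stops before the cell containing $y$. The upper limit of integration may then be replaced by $y$. Letting $\alpha_1\uparrow\alpha$ proves (13).

The reflected statement follows by exchanging the hypotheses. This reverses the tie rule in (2), on which none of the steps depends. ∎

## References

[1] J. B. Rhim and V. K. Goyal, "Social teaching: Being informative vs. being right in sequential decision making," in *Proc. IEEE ISIT*, 2013.

[2] D. Seo, R. K. Raman, J. B. Rhim, V. K. Goyal, and L. R. Varshney, "Beliefs in decision-making cascades," arXiv:1812.04419.

[3] D. Seo, R. K. Raman, and L. R. Varshney, "Decision making in star networks with incorrect beliefs," arXiv:1912.12284.

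[4] A. V. Banerjee, "A simple model of herd behavior," *Quart. J. Econ.*, vol. 107, 1992.

[5] S. Bikhchandani, D. Hirshleifer, and I. Welch, "A theory of fads, fashion, custom, and cultural change as informational cascades," *J. Polit. Econ.*, vol. 100, 1992.

[6] L. Smith and P. Sørensen, "Pathological outcomes of observational learning," *Econometrica*, vol. 68, 2000.

[7] W. Hann-Caruthers, V. V. Martynov, and O. Tamuz, "The speed of sequential asymptotic learning," arXiv:1707.02689.

[8] D. Rosenberg and N. Vieille, "On the efficiency of social learning," *Econometrica*, vol. 87, 2019.

[9] Y. Peres, M. Z. Rácz, A. Sly, and I. Stuhl, "How fragile are information cascades?" arXiv:1711.04024.

[10] I. Arieli, Y. Babichenko, S. Müller, F. Pourbabaee, and O. Tamuz, "The hazards and benefits of condescension in social learning," arXiv:2301.11237.

[11] F. Brandl, W. Huang, and A. Jain, "On the inefficiency of social learning," arXiv:2602.08812.

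[12] J. K. Goeree, T. R. Palfrey, and B. W. Rogers, "Social learning with private and common values," *Econ. Theory*, vol. 28, 2006.

[13] F. Rosas, K.-C. Chen, and D. Gündüz, "Social diversity for reducing the impact of information cascades on social learning," arXiv:1805.05500.

[14] Y. Liu and M. A. Rahimian, "Privacy-aware sequential learning," arXiv:2502.19525.

[15] X. Vives, "How fast do rational agents learn?" *Rev. Econ. Stud.*, vol. 60, 1993.

[16] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.
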